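# The Price of Being Model-Free in Minimax Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, model-free and model-based learning are compared for the worst case control of a finite system with $H$ stages, $S$ states per stage and $A$ controls. The optimal worst case cost is unknown to the learner, and nature may select transitions differently in different episodes. An episode is a failure if its cost exceeds the optimum by more than $\epsilon$. A learner that records transitions fails at most $HS^2A$ times, for every $\epsilon$. We show that for each $\delta>0$, small $\epsilon$ and $H\ge\log_2^2(S/\epsilon)$, every randomized learner with at most $S^2/\mathrm{polylog}(S/\epsilon)$ bits of memory can be made to fail $\epsilon^{-1/2+\delta}$ times. For exponentially small $\epsilon$, this is an exponential separation between tabular model-free and model-based learning. We also give an algorithm with memory nearly linear in $HSA$ that fails at most $\epsilon^{-1/2}$ times, up to a factor quasi-polynomial in $H,S,A$ and $\log(1/\epsilon)$. If the learner must also forecast its worst case cost, the optimal exponent is $1$, and Heger's $\hat Q$-learning attains it.

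## 1 Introduction

In worst case, or minimax, Dynamic Programming (DP), a control $u$ applied at a state $x$ may lead to any state in a next state set. A policy is judged by the largest cost it can incur. Over $H$ stages, the optimal cost-to-go solves

$$\gamma^*_h(x,u)=\max_{y\in\Gamma_h(x,u)}\{c_h(x,u,y)+J^*_{h+1}(y)\},\qquad J^*_h(x)=\min_u\gamma^*_h(x,u),\tag{1.1}$$

with $J^*_{H+1}=0$. No probabilities appear, so nothing has to be assumed about how the next state is selected.

When the sets and costs are unknown, there are two ways to proceed. A model-based learner records the transitions it sees and solves (1.1) for them. A model-free learner keeps only a few numbers per state and control. For instance, after a transition $x\to y$ of cost $c$, it may set

$$\gamma_h(x,u)\leftarrow\max\{\gamma_h(x,u),\ c+\min_{u'}\gamma_{h+1}(y,u')\}.\tag{1.2}$$

This is the $\hat Q$-learning of Heger [8], whose greedy version was analyzed by Szepesvári [20]. Chakravorty and Hyland [6] built a minimax actor-critic algorithm from updates of the same kind and proved its convergence. They recommend such methods, for their simplicity, in the on-line control of expensive systems. In that use, what matters is how often the learner does worse than the optimal guarantee. We ask how much this number grows when the model is not stored.

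An example shows what can go wrong. Suppose that $u$ leads from $x$ to $y$ or $y'$, and that both transitions were seen while $y$ looked the worse. Later the estimate at $y'$ rises. A model-based learner corrects its estimate at $x$ at once. The rule (1.2) has kept only a maximum, and must wait until $x\to y'$ occurs again. Meanwhile nature can show less harmful transitions. Each causes a small correction, which has to be passed to the preceding stage in the same slow way. The corrections thus multiply from stage to stage, as in the asynchronous Bellman-Ford algorithm [3]. One might expect a cleverer use of memory to prevent this.

Our main contribution is to show that it cannot be prevented, even with memory nearly quadratic in the number $S$ of states. Call an episode a failure if its cost exceeds the optimal worst case cost by more than $\epsilon$. A model-based learner fails at most $HS^2A$ times, however small $\epsilon$ is. In contrast, we prove the following.

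* Let $\epsilon$ be small and $H\ge\log_2^2(S/\epsilon)$. Every learner with at most $S^2/\mathrm{polylog}(S/\epsilon)$ bits can be made to fail $\epsilon^{-1/2+\delta}$ times (Proposition 4.2). The degree of the polylogarithm depends on $\delta$. Two controls suffice, and nature's choices can be fixed in advance.
* Consequently, for a suitable exponentially small $\epsilon$, a memory of $S^{2-\alpha}$ bits forces $2^{S^{\Omega(1)}}$ failures, where polynomially many suffice with a model (Proposition 4.3).
* The exponent $1/2$ is attained by a new model-free algorithm, up to a factor quasi-polynomial in $H,S,A$ and $\log(1/\epsilon)$ (Proposition 5.2). If the learner must also forecast its worst case cost, the exponent is $1$, and (1.2) attains it.

The definition of "model-free" by memory is taken from [18, 10]. For the expected cost criterion, tabular model-free algorithms match the optimal model-based rates up to logarithmic factors and lower order terms [22]; see also [23]. An exponential separation is known for factored systems, under a different definition that restricts access to the state [19]. We know of no published superpolynomial separation by memory for tabular problems. The closest result in spirit is Blanchard's theorem for convex feasibility [4], which follows [14]. There, subquadratic memory forces a polynomial rather than logarithmic dependence on the accuracy. Exponential memory-sample tradeoffs in learning go back to [16].

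Several of our tools are borrowed. Hiding pointers in dense graphs is used for polynomial pass streaming bounds in [1, 2]. The induction in the appendix is a pointer jumping argument in the style of [15, 7]. Forcing a learner to try a risky control resembles apple tasting [9]. Proposition 3.3 iterates a tent map, as in [21]. Section 5 combines Winnow [12] with compressed weights [13] and a bisection of the stages as in [17].

Section 2 defines the problem and records two elementary upper bounds. Section 3 constructs the hard systems. Section 4 proves the lower bounds, with one lemma deferred to the appendix. Section 5 presents the matching algorithm.

## 2 The Worst Case Learning Problem

In this section, we define the learning problem and analyze the two standard learners.

**Definition 2.1** *A **system** has stages $h=1,\dots,H$, $S$ states at each stage, and $A$ controls. It has nonempty next state sets $\Gamma_h(x,u)$, costs $c_h(x,u,y)\in[0,1]$, and an initial state $x_1$. Its optimal cost is $v^*=J_1^*(x_1)$.*

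Learning proceeds in an infinite sequence of episodes, each starting at $x_1$. At stage $h$ the learner picks $u_h$, nature picks $x_{h+1}\in\Gamma_h(x_h,u_h)$, and the learner observes this state and the cost. The learner knows $H,S,A$ and an accuracy $\epsilon\in(0,1/2]$. It does not know the sets, the costs or $v^*$.

Nature is called **oblivious** if its choice, for every episode number and every $(h,x,u)$, is fixed before learning begins. Our lower bounds use an oblivious nature. Our upper bounds hold for an arbitrary one.

**Definition 2.2** *A **learner with $M$ bits** carries one of at most $2^M$ memory states from each episode to the next. Its computation and memory within an episode are unrestricted. It may consult the episode number and a private random tape free of charge.*

**Definition 2.3** *An episode is a **failure** if its total cost exceeds $v^*+\epsilon$. A **forecasting** learner also announces a number $\varphi$ before each episode. The forecast is **wrong** if $\varphi>v^*$, or if the total cost exceeds $\varphi+\epsilon$.*

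Thus a forecast is a promised bound, which must be neither broken nor needlessly conservative. In a failure, the forecast is always wrong.

For all upper bounds, we replace each cost $c$ by the integer $\lfloor cH/\epsilon\rfloor$. We call the result the **rounded system**. Its total costs are at most

$$R=\lceil H^2/\epsilon\rceil .$$

In the original units, rounding lowers the cost of an episode by at most $\epsilon$ and does not raise the optimal cost. Hence in every failure the rounded cost exceeds the optimal cost of the rounded system.

The next two propositions use standard arguments for optimistic learners; compare [5, 11, 20].

**Proposition 2.1** *There is a learner with $O(HS^2A\log R)$ bits that has at most $HS^2A$ failures and at most $HS^2A$ wrong forecasts.*

**Proof:** Record every observed transition with its rounded cost. Before each episode, solve (1.1) for the recorded transitions, giving the value $0$ to untried pairs. The solution $J$ is at most the optimal cost-to-go of the rounded system. Act greedily, and forecast $J_1(x_1)\epsilon/H$. An episode that uses only recorded transitions has rounded cost at most $J_1(x_1)$. So every wrong forecast reveals a new transition. **q.e.d**

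Now run (1.2) on the rounded system, starting from $\gamma=0$, and write $J_h(x)=\min_u\gamma_h(x,u)$. By induction, $\gamma\le\gamma^*\le R$ at all times. Let $d_h\ge0$ be the increase made by (1.2) at stage $h$ of an episode, and let $c_h$ be the cost paid there. With $\gamma$ and $J$ evaluated at the start of the episode,

$$c_h+J_{h+1}(x_{h+1})\le\gamma_h(x_h,u_h)+d_h.\tag{2.1}$$

Moreover, however the controls are chosen,

$$\sum_{\text{episodes}}\ \sum_h d_h\le HSAR.\tag{2.2}$$

**Proposition 2.2** *Greedy $\hat Q$-learning uses $O(HSA\log R)$ bits. With the forecast $J_1(x_1)\epsilon/H$, it has at most $HSAR=O(H^3SA/\epsilon)$ wrong forecasts, and hence at most that many failures.*

**Proof:** For greedy controls, (2.1) telescopes, and the rounded cost is at most $J_1(x_1)+\sum_hd_h$. A wrong forecast therefore requires $\sum_hd_h\ge1$. Apply (2.2). **q.e.d**

## 3 Min-Max Circuits

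In this section, we build the systems used in the lower bound. They are easiest to describe as circuits.

**Definition 3.1** *A **circuit** has gates arranged in levels. Level $0$ is a single gate of value $0$. A **term** is the value of a gate on the preceding level plus an integer **offset**. Every gate above level $0$ is either the minimum of two terms, or the maximum of one or more terms from distinct gates. One gate on the top level is the output. The **depth** is the index of the top level, and the **width** is the largest size of a level.*

A maximum of one term with offset $0$ copies a value to the next level.

**Proposition 3.1** *Consider a circuit of depth at most $H$ and width at most $S$, with offsets in $[-W,W]$. It defines a system with two controls whose episodes are the paths from the output to level $0$. Call the sum of the offsets on a path its **score**. Then*

$$\text{episode cost}=\frac H2+\frac{\text{score}}{2W},\qquad v^*=\frac H2+\frac{\text{output value}}{2W}.\tag{3.1}$$

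**Proof:** Copy the output until the depth is $H$. The states of stage $h$ are the gates of level $H+1-h$, padded with unreachable states. At a minimum, each control leads to one of the two terms. At a maximum, both controls leave the choice of the term to nature. A term with offset $o$ costs $(o+W)/(2W)$. Then (1.1) is the evaluation of the circuit, rescaled as in (3.1). **q.e.d**

Suppose that a circuit $\mathcal C'$ is obtained from $\mathcal C$ by deleting some terms of maxima. We say that nature **follows** $\mathcal C'$ if at each maximum it selects the first term that attains the maximum in $\mathcal C'$. This is legal in the system of $\mathcal C$. Whatever the controls,

$$(\text{score so far})+(\text{value in }\mathcal C'\text{ of the current gate})\quad\text{never decreases.}\tag{3.2}$$

Our first circuit has an output that nature can disclose in exponentially many small steps. Fix integers $P\ge1$ and $r\ge2$. An **address** is a pair $z=(i,j)$ with $i,j\in\{0,1\}^n$, where $n\ge1$. Put $m=2^n$, so that there are $N=m^2$ addresses.

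**Definition 3.2** *A **table** $X=(X_1,\dots,X_P)$ assigns to each $p\le P$ and each address $z$ an **entry***

$$X_p(z)=(\ell;a_0,\dots,a_{r-1}),$$

*where $\ell\in\{0,\dots,r-1\}$ and the $a_s$ are addresses. Let $z_1$ be the zero address. A **branch** is a sequence $b=(s_1,z_2,s_2,\dots,s_P,z_{P+1})$ such that, for each $p$, the entry $X_p(z_p)$ satisfies $0\le s_p\le\ell$ and $z_{p+1}=a_{s_p}$. Its **rank** is*

$$\theta(b)=\sum_{p=1}^Ps_pr^{P-p}.$$

Distinct branches have distinct ranks, all below $T=r^P$. We order the branches by rank. The last branch takes $s_p=\ell$ at every step, and we denote its rank by $\theta^*$.

**Proposition 3.2 (Counter)** *Let $\lambda\ge1$ be an integer. For every table $X$ there is a circuit $\mathcal C(X)$ with output $\lambda\theta^*$. It has depth $1+P(n+4)$, width at most $(r+4n+3)m$, and offsets in $[-\lambda T,\lambda T]$. For every branch $b$ of $X$, deleting terms of maxima from $\mathcal C(X)$ gives a circuit $\mathcal C(b)$ with output $\lambda\theta(b)$. The circuit $\mathcal C(b)$ depends on $b$ alone, and not otherwise on $X$.*

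**Proof:** A **record** is a tuple $(p,z,s,z')$. The records of $X$ are the tuples $(p,z,s,a_s)$ with $s\le\ell$, where $X_p(z)=(\ell;a_0,\dots,a_{r-1})$. The records of $b$ are the $P$ tuples $(p,z_p,s_p,z_{p+1})$, and they are among those of $X$. We build both circuits from their records by the same rule.

Put $\lambda_p=\lambda r^{P-p+1}$, so that $\lambda_p=r\lambda_{p+1}$. Let $\chi_0=0$. Let $\chi_1,\dots,\chi_{4n}$ be the $2n$ bits of an address and their complements. We say that gates $I_0,\dots,I_{4n}$ **carry $(t,z)$ at height $\lambda_p$** if

$$I_k=t+\lambda_p\chi_k(z)\quad\text{for all }k.$$

Level $1$ carries $(0,z_1)$ at height $\lambda_1$. Given gates that carry $(t,z)$ at height $\lambda_p$, with $z=(i^*,j^*)$, we add the following block.

1) Take minima of the $I_k$, extending prefixes of $i$ and $j$ by one bit per level and copying the $I_k$ along. Use one more level to make copies. After $n+1$ levels we have $I_0=t$ and, for all $i,j$ and $0\le s<r$, the gates
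$$U_{i,s}=t+\lambda_p\mathbf 1[i=i^*],\qquad V_j=t+\lambda_p\mathbf 1[j=j^*].$$

2) Copy the $V_j$. For all $j$ and $k$, let $Y_{j,k}$ be the maximum of $I_0$ and the terms
$$U_{i,s}-\lambda_p+(s+\chi_k(z'))\lambda_{p+1},\tag{3.3}$$
one for each record of the form $(p,(i,j),s,z')$.

3) In two more levels, compute $I'_k=\max_j\min\{Y_{j,k},V_j\}$.

Since $s+\chi_k(z')\le r$, the term (3.3) is at most $t$ when $i\ne i^*$. When $i=i^*$, it equals $t+(s+\chi_k(z'))\lambda_{p+1}$, which lies in $[t,t+\lambda_p]$. Hence the minimum in step 3 equals $t$ for $j\ne j^*$, and $I'_k=Y_{j^*,k}$.

Among the records $(p,z,s,z')$ at the address $z$, take the one with the largest $s$. A smaller index contributes at most $t+s\lambda_{p+1}$. Therefore

$$I'_k=t+(s+\chi_k(z'))\lambda_{p+1}.$$

So the new gates carry $(t+s\lambda_{p+1},z')$ at height $\lambda_{p+1}$.

Chain the $P$ blocks, and let the final gate of index $0$ be the output. With the records of $X$, the blocks trace the last branch. With the records of $b$, they trace $b$. The records enter only through the terms (3.3), which gives the deletion property. The bounds on depth, width and offsets follow from the construction. **q.e.d**

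The second circuit will turn a small underestimate of the counter into a failure of control. Let $T=2^q$ with $q\ge1$.

**Proposition 3.3 (Divider)** *There is a circuit of depth $2q^2$ and width $3$, with offsets in $[-T^2,T^2]$, that has the following property. Placed on two input gates with values $t$ and $0$, where $t\in\{0,\dots,T^2\}$, it outputs $\lceil t/T\rceil$.*

**Proof:** Start from $(f,g)=(t,0)$. For $k=2q-2,\dots,0$, replace $(f,g)$ by

$$\big(\max\{f-2^k,g+2^k\},\ \min\{f-2^k,g+2^k\}\big).$$

The sum $f+g$ remains $t$. Before step $k$ we have $0\le f-g\le2^{k+2}$, and the step changes this difference to $|f-g-2^{k+1}|\le2^{k+1}$. At the end $f-g\in\{0,1,2\}$, and in each case $\min\{f,g+1\}=\lceil t/2\rceil$. This takes $2q$ levels. Repeat it $q$ times, copying the zero input along. **q.e.d**

## 4 Memory and the Number of Failures

In this section, we prove the lower bounds. The restriction on memory enters only through the following problem.

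**Definition 4.1** *A **reader with $M_0$ bits** is a deterministic automaton with at most $2^{M_0}$ states. It receives the branches of a table one at a time, in order of rank. On receiving a branch, it updates its state and may **flag** that branch. It is not told which branch is the last.*

A reader with enough memory can flag the last branch, and few others, by remembering the records it has seen. The next proposition shows that a reader much smaller than $X_p$ cannot, even though it may see the same records exponentially often.

**Proposition 4.1** *Let the entries of $X$ be independent and uniform. Suppose that*

$$N\ge64P^4\big(M_0+P\log_2(rN)\big),\qquad 0<K<\Big(\frac r{8P}\Big)^P.$$

*Then the probability that a reader with $M_0$ bits flags the last branch, and flags at most $K$ branches in all, is at most $1/4$.*

**Proof:** See the appendix.

We can now state the main result. Write $L=\log_2(S/\epsilon)$.

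**Proposition 4.2 (Main result)** *For each $\delta\in(0,1/2)$ there are $C\ge2$ and $\epsilon_0>0$ such that the following holds. Let*

$$\epsilon\le\epsilon_0,\qquad A=2,\qquad H\ge L^2,\qquad 1\le M\le S^2/L^C.$$

*(a) For every learner with $M$ bits, there are a system and an oblivious nature for which, with probability at least $1/2$, it has at least $\epsilon^{-1/2+\delta}$ failures.*

*(b) For every forecasting learner with $M$ bits, there are a system and an oblivious nature for which, with probability at least $1/2$, it makes at least $\epsilon^{-1+\delta}$ wrong forecasts.*

**Proof:** We choose the parameters for both parts together.

*Step 1: parameters.* Let $B=\log_2(1/\epsilon)$. Let $r$ be the least power of two that is at least $(8B)^{2/\delta}$, and write $T=r^P=2^q$. Put

$$\lambda=T,\quad K=\lceil\epsilon^{-1/2+\delta}\rceil\quad\text{in (a)},\qquad\qquad\lambda=1,\quad K=\lceil\epsilon^{-1+\delta}\rceil\quad\text{in (b)}.$$

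Let $W=\lambda T$, and take $P$ as large as possible subject to $2W<1/\epsilon$. By (3.1), one unit of score then costs more than $\epsilon$.

By maximality, $T\ge(2\epsilon)^{-1/2}/r$ in (a) and $T\ge(2\epsilon)^{-1}/r$ in (b). Since $r$ is polylogarithmic in $1/\epsilon$, for small $\epsilon_0$ we have $1\le P\le B/4$ and

$$\Big(\frac r{8P}\Big)^P\ge T^{1-\delta/2}>K.\tag{4.1}$$

Let $m=2^n$ be the largest power of two not exceeding $S/(r+4L+4)$. We have $S^2\ge ML^C$ and $r\le2(8L)^{2/\delta}$. Hence, if $C$ is large enough in terms of $\delta$,

$$N=m^2\ge512ML^6\ge64P^4\big(M+4L+P\log_2(rN)\big).\tag{4.2}$$

*Step 2: the system for (a).* Draw $X$ uniformly. Alongside $\mathcal C(X)$, run a chain of copies of the level $0$ gate. Place the divider on the output of $\mathcal C(X)$ and on this zero chain. The output of the whole circuit is $\theta^*$.

The width is at most $(r+4L+4)m\le S$. Since $n+4\le L$ and $q\le L/2$, the depth is $1+P(n+4)+2q^2\le L^2$. So Proposition 3.1 applies, and every episode with score at least $\theta^*+1$ is a failure.

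*Step 3: nature.* For each integer $\theta\in[0,T)$, draw $\tau_\theta$ independently and uniformly from $\{1,\dots,4K\}$. Nature devotes one period of consecutive episodes to each branch, in order of rank. The period of the last branch never ends. The period of any other branch $b$ has $\tau_{\theta(b)}$ episodes. In either case, we call episode number $\tau_{\theta(b)}$ of the period its **test episode**.

During the period of $b$, nature behaves as follows.

1) In the divider, it selects maximizing terms as if the output of the counter were $T\theta(b)+1$.

2) In the counter, it follows $\mathcal C(b)$. The exception is the test episode of a branch that is not last. There it follows $\mathcal C(b^+)$, where $b^+$ is the next branch.

For fixed $X$ and $\tau$, this nature is legal and oblivious. We say that $b$ is flagged if its test episode reaches the output gate of the counter.

*Step 4: the two kinds of failure.* With the pretended input, the divider outputs $\theta(b)+1$, and (3.2) holds in the divider for the pretended values. An episode of the period of $b$ leaves the divider in one of two ways.

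It may leave along the zero chain. Its score is then at least $\theta(b)+1$. Hence:

(i) In the period of the last branch, every episode that avoids the counter is a failure.

Otherwise it reaches the counter, with a score so far of at least $\theta(b)+1-(T\theta(b)+1)$. If nature then follows $\mathcal C(b^+)$, the rest of the episode scores at least $T\theta(b^+)\ge T\theta(b)+T$. The total is at least $T\ge\theta^*+1$. Hence:

(ii) The test episode of every flagged branch, other than the last, is a failure.

*Step 5: reduction to a reader.* Fix $\tau$ and the learner's random tape. We claim that the flags are raised by a reader with $M+4L$ bits.

After a branch, the reader stores its rank, the number of its test episode, and the learner's memory at the start of that episode. On receiving the next branch $b$, it replays the stored test episode in full. For this it needs only the stored rank and $\mathcal C(b)$. It then simulates the period of $b$ until the test episode leaves the divider, which decides the flag. Nothing up to this point depends on a later branch, or on whether one exists.

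Test episodes have numbers at most $4KT\le4T^2$. Counting the initial state, the reader has at most $2^M\cdot4T^3+1\le2^{M+4L}$ states. This proves the claim.

Let $E$ be the event that there are fewer than $K$ failures. By (ii), at most $K$ branches are flagged on $E$. By (4.1), (4.2) and Proposition 4.1, averaged over $\tau$ and the tape,

$$\Pr(E\text{ and the last branch is flagged})\le1/4.$$

Next, fix $X$, the tape, and all $\tau_\theta$ except $\tau_{\theta^*}$. These determine the whole run, and hence determine whether $E$ occurs. If it does, then by (i) fewer than $K$ episodes of the last period avoid the counter. Since $\tau_{\theta^*}$ is uniform on $4K$ values,

$$\Pr(E\text{ and the last branch is not flagged})\le1/4.$$

Thus $\Pr(E)\le1/2$. For some fixed $X$ and $\tau$, the same bound holds over the tape alone. This proves (a).

*Step 6: part (b).* Use $\mathcal C(X)$ with $\lambda=1$ and no divider. Let nature behave in the counter as in Step 3. Say that $b$ is flagged if the forecast for its test episode is at most $H/2+\theta(b)/(2W)$.

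In the last period, every forecast above this number exceeds $v^*$ and is wrong. If $b$ is flagged and is not last, its test episode scores at least $\theta(b)+1$, so that forecast is wrong. These two facts replace (i) and (ii). Step 5 now applies to wrong forecasts, with the flag decided at the start of the test episode. **q.e.d**

**Proposition 4.3 (Exponential separation)** *For each $\alpha\in(0,1)$ there is $\kappa>0$ such that the following holds for all large $S$. Let $\epsilon=2^{-S^\kappa}$, $A=2$ and $H=\lceil L^2\rceil$. Then a model-based learner has at most $2S^{2+\alpha}$ failures. Every learner with at most $S^{2-\alpha}$ bits can be made to have at least $2^{S^\kappa/4}$ failures with probability at least $1/2$.*

**Proof:** Take $\delta=1/4$ and $\kappa=\alpha/(2C)$. For large $S$ we have $L\le2S^\kappa$, so both $L^C$ and $H$ are at most $S^\alpha$. Apply Propositions 2.1 and 4.2. **q.e.d**

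By Proposition 2.2, an exponential separation is possible only for exponentially small $\epsilon$. Equivalently, the scores are integers with $O(S^\kappa)$ bits, and the learner is asked not to exceed the optimum.

The lower bounds also hold for the discounted problems of [6]. Regard $(h,x)$ as the state, end in a cost-free absorbing state, and multiply the costs of stage $h$ by $\beta^{H-h}$. The discounted cost of an episode is then $\beta^{H-1}$ times its original cost. For $\beta\ge1-1/H$ this factor is at least $1/e$, so the same bounds hold at accuracy $\epsilon/e$.

## 5 A Model-Free Algorithm with the Optimal Exponent

Proposition 2.2 matches the exponent in Proposition 4.2(b). In this section, we match the exponent in Proposition 4.2(a). We work throughout with the rounded system, and $v^*$ denotes its optimal cost.

We first enlarge the system. Add to each stage a state $\perp$ that leads to $\perp$ at no cost. Allow each pair $(x,u)$ to lead to $\perp$ at any integer cost between $0$ and $\gamma^*_h(x,u)$. This leaves $\gamma^*$ unchanged, and all costs are at most $R$. The new outcomes are used only in the learner's internal bookkeeping. Put

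$$\bar S=S+1,\qquad Q=HR+1,\qquad\Lambda=\lceil\log_2Q\rceil.$$

**Definition 5.1** *A **budget** at stage $h$ is a function from the states to $\{0,\dots,(H+1-h)R\}$. Let $f$ and $g$ be budgets at stages $h<k$. We write $J^g$ for the cost-to-go in the enlarged system with terminal cost $g$ at stage $k$. An episode **violates** $(f,g)$ if*

$$c_h+\dots+c_{k-1}+g(x_k)>f(x_h).$$

We define a routine $\mathrm{TRY}(h,k,f,g)$. It chooses the controls at stages $h,\dots,k-1$ in successive episodes. At the end of an episode it may stop and return a state of stage $h$.

If $k=h+1$, the routine keeps a current control at each state. After a violation at $x$, it moves to the next control at $x$. When some $x$ has no control left, it returns $x$.

If $k>h+1$, let $j=\lfloor(h+k)/2\rfloor$ and $t_{\max}=(H+1-j)R$. The routine is then as follows.

1) Set $\omega(y,t)=1$ for all states $y$ of stage $j$ and all $0\le t\le t_{\max}$.

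2) Let $w(y)$ be the least $t$ with $\sum_{t'\le t}\omega(y,t')\ge Q$, or $t_{\max}$ if there is none.

3) Start fresh copies of $\mathrm{TRY}(h,j,f,w)$ and $\mathrm{TRY}(j,k,w,g)$. Run them until one stops.

4) If the second returns $y$, set $\omega(y,t)=0$ for all $t\le w(y)$ and go to step 2.

5) Otherwise the first returns some $x$. If $x$ has now been returned $\bar S\Lambda+1$ times in this step, stop and return $x$. If not, double $\omega(y,t)$ for all $y$ and all $t<w(y)$, and go to step 2.

**Proposition 5.1** *If $\mathrm{TRY}(h,k,f,g)$ returns $x$, then $J^g_h(x)>f(x)$. While it runs, the number of episodes that violate $(f,g)$ is at most*

$$F(k-h)=\bar SA\,(4\bar S^3\Lambda)^{\lceil\log_2(k-h)\rceil}.$$

*It uses $O\big((k-h)S\log^2(HSA/\epsilon)\big)$ bits.*

**Proof:** We use induction on $k-h$. If $k=h+1$, a violation shows that the control used at $x$ has worst case cost above $f(x)$. There are at most $\bar SA$ violations, and all the claims follow.

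Let $k>h+1$, and put $V=J^g_j$, which is a budget at stage $j$. Call $\omega(y,V(y))$ the **true weight** of $y$. In step 4 we have $V(y)>w(y)$ by induction, so true weights are never set to zero. By step 2,

$$\sum_{t<w(y)}\omega(y,t)<Q.\tag{5.1}$$

So a weight is doubled only while it is below $Q$, and each true weight is doubled at most $\Lambda$ times.

Suppose that step 5 is reached with a state $x$ for which $J^g_h(x)\le f(x)$. By induction,

$$J^w_h(x)>f(x)\ge J^g_h(x)=J^V_h(x).$$

The DP operator is monotone, so $V(y)<w(y)$ for some $y$. The true weight of this $y$ is below $Q$, and it is doubled if the routine continues. This can happen at most $\bar S\Lambda$ times. Hence such an $x$ is never returned, which proves the first claim.

Step 5 performs at most $\bar S^2\Lambda$ doublings of the array. By (5.1), each adds less than $\bar SQ$ to the total weight, which is initially at most $\bar SQ$. In step 4 we have $w(y)<V(y)\le t_{\max}$, so that step removes weight at least $Q$. It therefore occurs at most $\bar S+\bar S^3\Lambda$ times. Step 3 is thus entered at most

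$$1+\bar S^2\Lambda+\bar S+\bar S^3\Lambda\le2\bar S^3\Lambda$$

times. An episode that violates $(f,g)$ must violate $(f,w)$ or $(w,g)$. So each execution of step 3 contains at most $2F(\lceil(k-h)/2\rceil)$ violations. This proves the second claim.

Finally, $\omega(y,\cdot)$ is zero on an initial segment. Beyond that segment it is non-increasing, and its values are powers of two below $2Q$. It is therefore described by $O(\Lambda)$ breakpoints of $O(\Lambda)$ bits each. Fewer than $2(k-h)$ copies of the routine are active at once, and the memory bound follows. **q.e.d**

A learner that is told the optimal cost can run $\mathrm{TRY}$ once with that budget, and it fails at most $F(H)$ times. Without this information, trying all budgets in turn could cost $RF(H)$ failures. We avoid this by letting the $\gamma$-factors of (1.2) overrule the routine. Let $f_v$ equal $v$ at $x_1$ and $HR$ elsewhere.

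**Guarded budget search:**

1) Set $\gamma=0$ and $v=0$. Run $\mathrm{TRY}(1,H+1,f_v,0)$, and restart it whenever $v$ changes. Apply (1.2) to every real transition.

2) Before each episode, set $v\leftarrow\max\{v,J_1(x_1)\}$.

3) At stage $h$, let $C_h$ be the cost paid so far in the episode, and let $u$ be the control proposed by $\mathrm{TRY}$. If $C_h+\gamma_h(x_h,u)\le v$, apply $u$.

4) Otherwise, report to $\mathrm{TRY}$ a transition to $\perp$ of cost $\gamma_h(x_h,u)$, followed by cost-free stages. Finish the real episode, from stage $h$ on, with controls that are greedy for $\gamma$.

5) If $\mathrm{TRY}$ stops, set $v\leftarrow v+1$.

**Proposition 5.2** *Guarded budget search is deterministic and uses $O(HSA\log^2(HSA/\epsilon))$ bits. For every system and every nature, its number of failures is at most*

$$\big(HSA+F(H)\big)\lceil\sqrt R\,\rceil\ \le\ A\big(2S\log_2(H/\epsilon)\big)^{O(\log 2H)}\,\epsilon^{-1/2}.$$

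**Proof:** Since $\gamma\le\gamma^*$, the outcome reported in step 4 is legal in the enlarged system. So Proposition 5.1 applies, and $\mathrm{TRY}$ stops only if $v<v^*$. Also $J_1(x_1)\le v^*$. Hence $v\le v^*$ at all times.

We claim that in each episode, with $J$ evaluated at its start,

$$C_h+J_h(x_h)\le v+\sum_{i<h}d_i\qquad(h=1,\dots,H+1).\tag{5.2}$$

For $h=1$ this follows from step 2. By (2.1),

$$C_{h+1}+J_{h+1}(x_{h+1})\le C_h+\gamma_h(x_h,u_h)+d_h.$$

If $u_h$ was accepted in step 3, the right side is at most $v+d_h$. If $u_h$ is greedy, it equals $C_h+J_h(x_h)+d_h$. This proves (5.2).

Put $\Delta=\lceil\sqrt R\,\rceil$, and consider an episode of cost greater than $v^*$. If $v\le v^*-\Delta$, then (5.2) at $h=H+1$ gives $\sum_hd_h>\Delta$. By (2.2), there are at most $HSAR/\Delta\le HSA\Delta$ such episodes.

Otherwise $v$ is one of the $\Delta$ integers in $(v^*-\Delta,v^*]$. The episode seen by $\mathrm{TRY}$ is either the real one or one ended by step 4. In both cases its cost exceeds $v$, so it is a violation. The routine is started at most once for each $v$. Hence there are at most $\Delta F(H)$ such episodes. **q.e.d**

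We can now identify both exponents. For given $H,S,A,\epsilon$ and $M$, let $K_{\rm fail}$ be the least $K$ with the following property: some learner with $M$ bits has fewer than $K$ failures with probability above $1/2$, for every system and nature. Define $K_{\rm forecast}$ in the same way for wrong forecasts.

**Proposition 5.3** *Let $\epsilon\to0$ with $A=2$ and $H=\lceil L^2\rceil$. Suppose that $\log S/\log\log(1/\epsilon)\to\infty$ and $\log S\le\sqrt{\log(1/\epsilon)}$. Let $M=\lfloor S^\mu\rfloor$ for a fixed $\mu$. If $1<\mu<2$, then*

$$K_{\rm fail}=\epsilon^{-1/2+o(1)},\qquad K_{\rm forecast}=\epsilon^{-1+o(1)}.$$

*If $\mu>2$, both are at most $S^{2+o(1)}=\epsilon^{-o(1)}$.*

**Proof:** Here $H$ and every fixed power of $L$ are $S^{o(1)}$, while $S$ and $F(H)$ are $\epsilon^{-o(1)}$. For $\mu<2$, Proposition 4.2 eventually applies for each $\delta$. For $\mu>1$, the learners of Propositions 2.2 and 5.2 fit in memory. For $\mu>2$, so does the learner of Proposition 2.1. **q.e.d**

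## 6 Conclusion

In this paper, we have measured what is lost when a minimax learner does not store a model. With a model, the number of failures is polynomial in the size of the system and independent of the accuracy. With subquadratic memory and a sufficiently long horizon, it is polynomial in $1/\epsilon$. The exponent is $1/2$ for control, and $1$ when the learner must also state its guarantee. The lower bounds apply to every update rule and every exploration scheme. In particular, they apply to finite precision versions of $\hat Q$-learning and of the minimax actor-critic.

Three questions remain. The factor $F(H)$ is quasi-polynomial, and we do not know whether it can be made polynomial, or whether Proposition 5.2 has an analogue for systems with cycles that avoids unrolling them into stages. The lower bounds leave open the range of memory between $S^2/L^C$ and the size of the full model. Finally, they use a nature that changes with time, as the worst case formulation permits, and they say nothing about a simulator with fixed transition probabilities.

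## A Appendix

In this appendix, we prove Proposition 4.1. We first show that the reader knows almost nothing about each entry on the last branch when it reaches that entry for the last time. We then show that it must spread its flags. Distances between random variables are total variation distances between their laws.

**Proof of Proposition 4.1:** Write the last branch as $(\ell_1,z_2,\dots,\ell_P,z_{P+1})$, and put $E_p=X_p(z_p)$. Let $\mathcal B_p$ be the set of branches that agree with the last branch up to and including $z_p$. Thus $\mathcal B_1$ contains all the branches, and $\mathcal B_{P+1}$ contains only the last.

Let $\sigma_p$ consist of the reader's state just before the first branch of $\mathcal B_p$, together with the prefix $(\ell_1,z_2,\dots,z_{p-1},\ell_{p-1})$. Note that this prefix omits $z_p$. The variable $\sigma_p$ ranges over a set of at most $2^{M'}$ values, where

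$$M'=M_0+P\log_2(rN).$$

Put $\rho=\sqrt{M'/N}$, so that $\rho\le1/(8P^2)$. Write $X_{>p}=(X_{p+1},\dots,X_P)$ and $Z_p=(\sigma_p,z_p,X_{>p})$.

*Claim.* For each $p\le P$, the pair $(Z_p,E_p)$ is within distance $(p-1)\rho$ of a pair $(Z'_p,E')$ with the following properties. The triple $Z'_p$ takes values in the same product set as $Z_p$, and its table component is uniform. The entry $E'$ is uniform and independent of $Z'_p$.

For $p=1$ the claim holds because $\sigma_1$ and $z_1$ are constant. Assume it for some $p<P$, and write $E_p=(\ell;a_0,\dots,a_{r-1})$. The branches of $\mathcal B_p$ that precede $\mathcal B_{p+1}$ are those with $s_p<\ell$. They are determined by $Z_p$ and $a_0,\dots,a_{\ell-1}$. Hence

$$\sigma_{p+1}\text{ is a function of }(Z_p,\ell,a_0,\dots,a_{\ell-1}),\qquad z_{p+1}=a_\ell.\tag{A.1}$$

Apply these same functions to $(Z'_p,E')$, and call the results $\sigma'$ and $z'$. Let $X'_{>p}$ be the table component of $Z'_p$. Applying a function does not increase distance, so $(Z_{p+1},E_{p+1})$ is within $(p-1)\rho$ of

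$$\big(\sigma',z',X'_{>p+1},X'_{p+1}(z')\big).\tag{A.2}$$

By (A.1), $z'$ is uniform and independent of $(\sigma',X'_{>p})$. The entries of $X'_{p+1}$ are independent of each other and of $X'_{>p+1}$. Therefore, with mutual information measured in bits,

$$\sum_zI\big(X'_{p+1}(z);\,\sigma',X'_{>p+1}\big)\le I\big(X'_{p+1};\sigma'\mid X'_{>p+1}\big)\le M'.$$

Now replace the last component of (A.2) by an independent uniform entry. By Pinsker's inequality, and Jensen's inequality over $z'$, this changes the law by at most $\sqrt{M'/N}=\rho$. The claim for $p+1$ follows, with $Z'_{p+1}=(\sigma',z',X'_{>p+1})$.

We turn to the flags. Let $G_p$ be the number of flagged branches in $\mathcal B_p$, and put $K_p=K(8P/r)^{p-1}$. Call step $p$ **lucky** if

$$G_p\le K_p\quad\text{and}\quad G_{p+1}>K_{p+1}.$$

Fix a value of $Z_p$ and addresses $a_0,\dots,a_{r-1}$. Start the reader in the state recorded in $\sigma_p$, and feed it the branches that $\mathcal B_p$ would contain if $\ell$ were $r-1$. Let $k_s$ be the number of flags it raises on branches with $s_p=s$. A smaller value of $\ell$ only truncates this input. So for every $\ell$,

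$$G_p=k_0+\dots+k_\ell,\qquad G_{p+1}=k_\ell.$$

Suppose that some values of $\ell$ make step $p$ lucky, and consider the largest. The sum of the $k_s$ up to it is at most $K_p$, and each lucky value contributes more than $K_{p+1}$ to that sum. Hence there are at most $K_p/K_{p+1}=r/(8P)$ lucky values.

For the pair $(Z'_p,E')$, the index $\ell$ is uniform and independent of everything just fixed. By the claim,

$$\Pr(\text{step }p\text{ is lucky})\le\frac1{8P}+(p-1)\rho.\tag{A.3}$$

Finally, suppose that the reader flags the last branch and at most $K$ branches in all. Then $G_1\le K_1$, while $G_{P+1}=1>K_{P+1}$ by the hypothesis on $K$. So some step is lucky. Summing (A.3) over $p$ bounds the probability of this by $1/8+P^2\rho\le1/4$. **q.e.d**
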